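\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Ein}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\tr}{tr}

\title{A Union-Bound Proof of Secrecy for an Efficient Scheme on the Pure-Loss Bosonic Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\"anggi, M\'endez Veiga, and Wang showed that an extractor, a Reed-Solomon code, and pulse-position modulation attain the dominant term of the secrecy capacity of the pure-loss bosonic wiretap channel, for transmissivity above one half and mean photon number tending to zero. We give a short, self-contained proof for their explicit scheme, which uses the finite field extractor. Secrecy against a passive quantum eavesdropper follows from the orthogonality of characters and a union bound. No leftover hash lemma, smooth entropy, or chain rule is needed. The resulting finite-length bound implies the original one and holds for every message. The same method shows that the random seed can be dropped.
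\end{abstract}

\section{Introduction}
On a wiretap channel \cite{wyner}, a sender, Alice, relies on noise to hide a message from an eavesdropper, Eve, while a receiver, Bob, is still able to decode it. In the quantum version \cite{cai,devetak}, Eve may store all that she receives and measure it jointly. The basic optical example is the \emph{pure-loss bosonic wiretap channel}, where she collects every photon that Bob misses.

For this channel, H\"anggi, M\'endez Veiga, and Wang \cite{hmw} combined the extractor-based coding of \cite{btv} with Reed-Solomon codes and pulse-position modulation (PPM). Their scheme runs in polynomial time, needs only laser pulses and on-off detection, and is asymptotically optimal at low photon numbers. Their proof, the only one we know of, obtains secrecy from two general theorems: the Quantum Leftover Hash Lemma \cite{rk,tssr} and a chain rule for smooth entropies \cite{tomamichel}. The chain rule could be bypassed with \cite[Cor.~4.2]{rk}, and smoothing with \cite{dupuis}, but each of these is again a leftover hash lemma.

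We prove the result without such a lemma. In a suitable basis, the codeword affects only the phases of Eve's state. Alice's local randomness erases the relative phase of two basis vectors \emph{exactly}, unless the two collide under the seed. By a union bound, the colliding vectors have little weight. Deleting them leaves a state that does not depend on the message at all.

The ideas behind this argument have a history. Reducing secrecy to error correction in the Fourier basis goes back to Shor and Preskill \cite{sp}. Renes \cite{renes} developed it into a duality of channels and codes, which Rengaswamy and Pfister \cite{rp} worked out for binary pure-state channels. The Fourier form of symmetric pure states is standard \cite{ef,mp}, and the property of the extractor that we use is the \emph{dual universality} of Tsurumaru and Hayashi \cite{th}. Our contribution is to show that, for coherent-state PPM, this approach shrinks to a direct calculation that needs no theorem from those works.

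The result is stated in Section~\ref{sec:scheme} and proved in Sections~\ref{sec:rate} and~\ref{sec:finite}. Section~\ref{sec:more}, on which the proof does not depend, recovers the secrecy bound of \cite{hmw} and removes the seed. It also covers other two-universal extractors, for uniform messages, by a known variance computation.

\section{Setup and Background}
The channel is a beam-splitter whose transmissivity $\eta\in(1/2,1)$ is fixed throughout. It turns a coherent state $|\alpha\rangle$, $\alpha\ge0$, into the product of $|\sqrt{\eta}\,\alpha\rangle$ for Bob and $|\sqrt{1-\eta}\,\alpha\rangle$ for Eve, who is passive. Since $\langle0|\alpha\rangle=e^{-\alpha^2/2}$, these two states contain at least one photon with probabilities
\begin{equation}
p_B=1-e^{-\eta\alpha^2},\qquad p_E=1-e^{-(1-\eta)\alpha^2}.
\end{equation}

Alice may spend $\Ein$ photons per channel use on average. With $g(x)=(1+x)\ln(1+x)-x\ln x$, the secrecy capacity in nats is \cite{smith,wolf}
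\begin{equation}\label{eq:cap}
C_\mathrm{s}=g(\eta\Ein)-g\big((1-\eta)\Ein\big)\sim(2\eta-1)\,\Ein\ln\frac1\Ein,
\end{equation}
where ``$\sim$'' means that the ratio tends to one as $\Ein\downarrow0$. This formula serves only as the benchmark.

We write $d(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ for the trace distance. It is a jointly convex metric, and on pure states it equals $\sqrt{1-|\langle\phi|\psi\rangle|^2}$.

A \emph{character} of a finite abelian group $G$ is a homomorphism from $G$ to the unit circle. There are $|G|$ characters. Exactly $|G|/|K|$ of them are trivial on a given subgroup $K$, and each of the others averages to zero over every coset of $K$.

\section{The Scheme and the Result}\label{sec:scheme}
We recall the three components of the scheme in \cite{hmw}. Let $b$ be a prime power, $n=b-1$, $1\le k<n$, and $\cL=\F_b^k$.

\medskip

\emph{Finite field extractor.} Write the elements of $\cL$, symbol by symbol, as strings of digits over the prime field (bits, if $b$ is even). Identify $\cL$ with the additive group of $\F_{b^k}$. The public seed $S$ is a uniform nonzero element of this field, and $\Ext(\ell,s)\in\cM$ consists of a prescribed number of leading digits of $s\ell$. To invert, one pads $m$ with private uniform digits $R$ and computes $s^{-1}(m\|R)$. The result is uniform on a coset of the subgroup
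\[
K_s=\{\ell:\Ext(\ell,s)=0\}=s^{-1}K_1 .
\]

For every nontrivial character $\chi$ of $\cL$,
\begin{equation}\label{eq:dual}
\Pr[\chi\text{ is trivial on }K_S]=\frac{|\cM|-1}{b^k-1}\le\frac{|\cM|}{b^k}.
\end{equation}
Indeed, the maps $\ell\mapsto\chi(s^{-1}\ell)$, $s\neq0$, are distinct, so they run through all $b^k-1$ nontrivial characters. Of these, $|\cM|-1$ are trivial on $K_1$.

\medskip

\emph{Reed-Solomon code.} A string $\ell\in\cL$ lists, from the top, the coefficients of a polynomial of degree below $k$. The codeword $\Enc(\ell)\in\F_b^n$ lists its values at the nonzero points of $\F_b$. The map $\Enc$ is linear, and any $k$ values determine $\ell$.

\medskip

\emph{Pulse-position modulation.} Each codeword symbol occupies a frame of $b$ channel uses, indexed by $\F_b$. The position named by the symbol carries $|\alpha\rangle$ and the others carry the vacuum. Taking $\alpha^2=b\Ein$ meets the power constraint.

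\medskip

A message $m$ is transmitted in $nb$ channel uses:
\begin{enumerate}
\item Alice computes $L=S^{-1}(m\|R)$ and sends $\Enc(L)$ by PPM.
\item Bob applies direct detection, interpolates $L$ from the frames with a click, and outputs $\Ext(L,S)$.
\end{enumerate}
Both steps take time polynomial in $n$, as does the construction of the fields \cite{shoup}.

Let $|\psi_\ell\rangle$ be Eve's state on all $nb$ modes when $L=\ell$. Let $\rho_{m,s}$ be the average of $|\psi_\ell\rangle\langle\psi_\ell|$ over those $\ell$ with $\Ext(\ell,s)=m$, and $\rho$ the average over all of $\cL$. We measure secrecy by
\begin{equation}
\Delta=\Ex\Big[\max_m d(\rho_{m,S},\rho)\Big].
\end{equation}
This accounts for every joint or delayed measurement by an Eve who knows the seed. The measure in \cite{hmw} is $\bar\Delta=\Ex\,d(\rho_{M,S},\rho)$ with $M$ uniform, and $\bar\Delta\le\Delta$.

\medskip

\noindent\textbf{Theorem.} {\itshape
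(a) For an integer $0\le t\le n$, let
\[
\tau=\Pr[\Bin(n,p_E)>t],\qquad \kappa=\binom nt\,b^{t-k}\,|\cM| .
\]
The scheme above satisfies, whatever the message,
\begin{align}
\Pr(\mathrm{error})&\le\Pr[\Bin(n,p_B)<k],\label{eq:error}\\
\Delta&\le2\sqrt{\tau+\kappa}.\label{eq:secrecy}
\end{align}
(b) Let $\Ein\downarrow0$, and let $b$ depend on $\Ein$ in such a way that
\begin{equation}\label{eq:b}
b\Ein\to0,\qquad \ln b\sim\ln\frac1\Ein .
\end{equation}
With $k$ and $|\cM|$ as in \eqref{eq:par} below, $\Pr(\mathrm{error})$ and $\Delta$ tend to zero, and the rate is $(1+o(1))\,C_\mathrm{s}$.}

\medskip

In \cite{hmw}, $b$ is the largest prime power up to $(\eta\Ein\ln\frac1{\eta\Ein})^{-1}$. It lies within a factor of two of that number and so satisfies \eqref{eq:b}. The same is true of the largest power of two.

\section{Choice of Parameters and Asymptotic Rate}\label{sec:rate}
Assume \eqref{eq:b}. A block contains on average $\mu=n\alpha^2=b^{1-o(1)}$ photons, so $\mu\to\infty$. With the margin $w=\mu^{2/3}$, choose
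\begin{equation}\label{eq:par}
\begin{aligned}
k&=\lfloor np_B-w\rfloor, & t&=\lceil np_E+w\rceil,\\
|\cM|&=b^{k-r}, & r&=t+\Big\lceil\log_b\tbinom nt+w\Big\rceil .
\end{aligned}
\end{equation}
Since $\alpha^2\to0$, we have $k\sim\eta\mu$ and $t\sim(1-\eta)\mu$. Moreover, $\binom nt\le(en/t)^t\le(e/p_E)^t$, and
\[
\ln\frac{e}{p_E}=\ln\frac1\Ein-\ln b+O(1)=o(\ln b).
\]
Hence $r\sim t$. In particular $t<r<k<n$ for small $\Ein$, and
\begin{equation}\label{eq:rate}
\textrm{rate}=\frac{(k-r)\ln b}{nb}\sim\frac{(2\eta-1)\mu\ln b}{nb}\sim(2\eta-1)\,\Ein\ln\frac1\Ein,
\end{equation}
in agreement with \eqref{eq:cap}.

\section{Finite Block Length Analysis}\label{sec:finite}
We now prove part (a), for arbitrary parameters, and then insert \eqref{eq:par}.

\medskip

\emph{Probability of error.} Bob detects each pulse independently with probability $p_B$, and the vacuum never causes a click. Any $k$ clicks suffice to recover $L$. This gives \eqref{eq:error}.

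\medskip

\emph{Secrecy.} The proof of \eqref{eq:secrecy} has three steps.

\smallskip

\emph{1) The codeword enters only through phases.} Let $T$ contain each of the $n$ frames independently with probability $p_E$, and let $Z\in\F_b^n$ be uniform among the vectors that vanish outside $T$. Fix a nontrivial character $\omega$ of $(\F_b,+)$. Each $z\in\F_b^n$ defines a character $\chi_z(\ell)=\omega(z\cdot\Enc(\ell))$ of $\cL$. Let $Q$ be the distribution of the random character $\chi_Z$. Then
\begin{equation}\label{eq:gram}
\langle\psi_\ell|\psi_{\ell'}\rangle=\Ex\,\chi_Z(\ell'-\ell)=\sum_\chi Q(\chi)\,\overline{\chi(\ell)}\,\chi(\ell').
\end{equation}
The first equality holds because both sides are products over the frames, with a factor $1$ where the two codewords agree and a factor $e^{-(1-\eta)\alpha^2}=1-p_E$ where they differ.

Two families of vectors with the same inner products differ by an isometry, which preserves trace distances. We may therefore assume that
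\begin{equation}\label{eq:phases}
|\psi_\ell\rangle=\sum_\chi\sqrt{Q(\chi)}\,\chi(\ell)\,|\chi\rangle
\end{equation}
with orthonormal vectors $|\chi\rangle$.

\smallskip

\emph{2) Collisions are rare.} Let $\cB$ be the set of characters $\chi_z$ where $z$ has at most $t$ nonzero entries. Then $Q(\cB)\ge1-\tau$ and $|\cB|\le\binom nt b^t$. Say that two distinct characters \emph{collide} under $s$ if they agree on $K_s$, and let $\cA_s$ consist of the members of $\cB$ that collide with no other member.

By \eqref{eq:dual}, applied to $\chi\overline{\chi'}$, a given pair $\chi\ne\chi'$ collides with probability at most $|\cM|b^{-k}$. By the union bound, each $\chi\in\cB$ lies outside $\cA_S$ with probability at most $\kappa$. So $\delta_s=1-Q(\cA_s)$ satisfies
\begin{equation}\label{eq:union}
\Ex\,\delta_S\le\tau+\kappa .
\end{equation}

\smallskip

\emph{3) Without collisions, secrecy is perfect.} Fix $s$ with $\delta_s<1$. Keep only the terms of \eqref{eq:phases} with $\chi\in\cA_s$, and normalize. The resulting state $|\phi_\ell\rangle$ has overlap $\sqrt{1-\delta_s}$ with $|\psi_\ell\rangle$, so it is at distance $\sqrt{\delta_s}$ from it.

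For distinct $\chi,\chi'\in\cA_s$, the character $\chi\overline{\chi'}$ averages to zero over every coset of $K_s$. The average of $|\phi_\ell\rangle\langle\phi_\ell|$ over a coset is therefore
\[
\sigma_s=\frac1{1-\delta_s}\sum_{\chi\in\cA_s}Q(\chi)\,|\chi\rangle\langle\chi|,
\]
\emph{the same state for every message}. By convexity, every $\rho_{m,s}$ lies within $\sqrt{\delta_s}$ of $\sigma_s$, and so does their average $\rho$. Thus
\begin{equation}\label{eq:fixed}
\max_m d(\rho_{m,s},\rho)\le2\sqrt{\delta_s},
\end{equation}
which holds trivially when $\delta_s=1$. Now \eqref{eq:secrecy} follows from \eqref{eq:union} and the concavity of the square root.

\medskip

\emph{Back to the asymptotics.} Take the parameters \eqref{eq:par}. By Bernstein's inequality, a binomial variable with mean at most $\mu$ deviates from its mean by at least $w$ in a given direction with probability at most $e^{-w^2/(3\mu)}$, provided $w\le\mu$. Also, $\kappa\le b^{-w}$ by the choice of $r$. Hence
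\begin{equation}\label{eq:decay}
\Pr(\mathrm{error})\le e^{-\frac{w^2}{3\mu}},\qquad
\Delta\le2\sqrt{e^{-\frac{w^2}{3\mu}}+b^{-w}} .
\end{equation}
Both bounds vanish, as $w^2/\mu=\mu^{1/3}\to\infty$.\footnote{The margin $w=\theta\mu$, for fixed $0<\theta<(2\eta-1)/3$, makes both bounds exponentially small in $\mu$. The factor $2\eta-1$ in \eqref{eq:rate} then becomes $2\eta-1-3\theta$.} Together with \eqref{eq:rate}, this completes the proof of the theorem.\hfill$\blacksquare$

\section{Comparison and Variants}\label{sec:more}

\emph{The original bounds.} The binomial tail in \eqref{eq:error} is the incomplete beta function in \cite[Eq.~(16)]{hmw}.\footnote{For $k=\lfloor(1-\theta)np_B\rfloor$, Hoeffding's inequality bounds this tail by $e^{-2n\theta^2p_B^2}$. The factor $p_B^2$ is missing in \cite{hmw}, without consequence for the asymptotic result.} The secrecy bound \cite[Eq.~(22)]{hmw}, for a cutoff of $c\ge1$ photons, reads
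\begin{equation}\label{eq:old}
\bar\Delta\le\frac{y}{\gamma^2}+\gamma+2\epsilon',\qquad y^2=c\,e^{f(c)}\,|\cM|\,b^{-k}.
\end{equation}
Here $f(c)=(nb-1+c)\,h\big(\frac{c}{nb-1+c}\big)$, with $h$ the binary entropy, and $\gamma=\epsilon-2\epsilon'>0$ is a difference of smoothing parameters. The truncation error $\epsilon'$ is at least the square root of the probability that Eve holds more than $c$ photons.

To derive \eqref{eq:old}, take $t=\min\{\lfloor c\rfloor,n\}$. The number of Eve's nonempty frames is $\Bin(n,p_E)$, so $\sqrt\tau\le\epsilon'$. Since $f$ is increasing,
\[
\tbinom nt b^t\le\tbinom{nb}{t}\le\tbinom{nb-1+t}{t}\le e^{f(t)}\le e^{f(c)},
\]
so $\sqrt\kappa\le y$. Thus \eqref{eq:secrecy} gives $\Delta\le\min\{1,2y\}+2\epsilon'$. If $y,\gamma<1$, then $y/\gamma^2+\gamma\ge y/\gamma+\gamma\ge2\sqrt y\ge2y$. Otherwise $y/\gamma^2+\gamma\ge1$. In both cases \eqref{eq:old} follows.

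\medskip

\emph{Sending the seed.} As in \cite{btv,hmw}, Alice may send $\Enc(S)$ in one block and reuse $S$ for $J$ further blocks. The error bound is multiplied by $J+1$. Trace distance is subadditive over tensor products, so the secrecy bound is multiplied by $J$. For $J=\lceil\mu\rceil$, both still vanish by \eqref{eq:decay}, and \eqref{eq:rate} is unaffected.

\medskip

\emph{Dropping the seed.} For $|\cM|=b^{k-r}$ with $r$ an integer, the theorem remains true when $S$ is fixed to $1$. Alice then simply fills the $r$ lowest coefficients of her polynomial at random, which is classical coset coding \cite{ms,ow}. Since \eqref{eq:fixed} holds for each seed, it suffices to show that $\delta_1\le\tau+\kappa$. This is an instance of the fact that random errors can be corrected almost up to the minimum distance over large alphabets \cite{ru}, and we prove it directly.

Assume $t<r$, since otherwise $\kappa\ge1$. Let $H$ be the $r\times n$ Vandermonde matrix that generates $\Enc(K_1)$. Any $r$ of its columns are independent, and $\chi_z,\chi_{z'}$ agree on $K_1$ exactly when $Hz=Hz'$. Condition on a set $T$ with $|T|\le t$. If $\chi_Z\notin\cA_1$, then $HZ=Hz'$ for some $z'\ne Z$ that vanishes outside a set $U$ of size $t$. This forces $|T\cup U|>r$ and $HZ\in V_U$, where $V_U$ is the span of the columns in $U$.

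For each $U$ of size $t$ with $|T\cup U|>r$, the columns in $T$ span the $(r-t)$-dimensional quotient $\F_b^r/V_U$. So $HZ$ is uniform in this quotient, and $\Pr[HZ\in V_U]=b^{t-r}$. Summing over $U$ and adding $\Pr[|T|>t]$ gives $\delta_1\le\tau+\binom nt b^{t-r}=\tau+\kappa$.

\medskip

\emph{Other extractors.} The analysis in \cite{hmw} also applies when the finite field extractor is replaced by another two-universal one with pre-images of equal size, possibly nonlinear. In that case \eqref{eq:secrecy} holds for $\bar\Delta$, and so do its consequences \eqref{eq:decay} and \eqref{eq:old}. For completeness we show this, using the variance computation of Renner and K\"onig \cite{rk} in place of the collision argument.

Let $Y=\rho_{M,S}-\rho$ and $\pi_{\ell\ell'}=\Pr[\Ext(\ell,S)=\Ext(\ell',S)]$. Two-universality means that $\pi_{\ell\ell'}\le1/|\cM|$ for $\ell\ne\ell'$, so
\[
\Ex\tr Y^2=b^{-2k}\sum_{\ell,\ell'}\big(|\cM|\pi_{\ell\ell'}-1\big)|\langle\psi_\ell|\psi_{\ell'}\rangle|^2\le|\cM|b^{-k}.
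\]
Let $\Pi=\sum_{\chi\in\cB}|\chi\rangle\langle\chi|$. The operator $Y\Pi$ has rank at most $|\cB|$, so $\|Y\Pi\|_1\le\sqrt{|\cB|\tr Y^2}$. Each $|\psi_\ell\rangle\langle\psi_\ell|(1-\Pi)$ has trace norm at most $\sqrt\tau$, so $\|Y(1-\Pi)\|_1\le2\sqrt\tau$. Hence $\bar\Delta\le\frac12\sqrt\kappa+\sqrt\tau\le2\sqrt{\tau+\kappa}$.

\section{Concluding Remarks}
The secrecy of the explicit scheme in \cite{hmw} comes down to a classical question: how often does a sparse random vector collide with another sparse vector? A union bound answers it well enough to reach the dominant term of the capacity, for every message, with or without a seed.

The argument uses the purity of Eve's states in \eqref{eq:phases}, so it does not cover thermal noise. As in \cite{hmw}, the block length is tied to $\Ein$, and the error and leakage vanish as $\Ein\downarrow0$ rather than at fixed $\Ein$. The proof of \eqref{eq:secrecy} with a random seed, however, uses nothing about $\Enc$ except linearity. It thus applies unchanged to longer linear codes over $\F_b$, and to codes chosen to cope with dark counts at Bob's detector.

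\end{document}
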